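\documentclass[a4paper,11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,bm,hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{propo}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}

\newcommand{\E}{\mathbb{E}}
\newcommand{\prob}{\mathbb{P}}
\newcommand{\reals}{\mathbb{R}}
\newcommand{\normal}{\mathsf{N}}
\newcommand{\sT}{\mathsf{T}}
\newcommand{\y}{\bm{y}}
\newcommand{\hy}{\widehat{y}}
\newcommand{\hby}{\widehat{\bm{y}}}
\newcommand{\tby}{\widetilde{\bm{y}}}
\newcommand{\hY}{\widehat{Y}}
\newcommand{\yout}{\bm{y}^{\mathrm{out}}}
\newcommand{\x}{\bm{x}}
\newcommand{\f}{\bm{f}}
\newcommand{\bu}{\bm{u}}
\newcommand{\I}{\bm{I}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\mmse}{mmse}
\DeclareMathOperator{\err}{err}

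\title{\textbf{Error-Free Recall via Optimal Retraining:\\ The Storage Capacity of Hebbian Couplings}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent A Hopfield network with $n$ neurons and Hebbian couplings recalls about $0.138n$ random patterns approximately, and only of order $n/\log n$ exactly. It has been known since the early 1990s that the same couplings perform better when neurons respond non-monotonically or remember their past inputs. How much can be gained in this way has remained undetermined. We answer this question by treating a corrupted cue as a set of noisy labels, and recall as retraining on those labels. For a cue whose bits are flipped with probability $p$, we give a formula for the capacity $\alpha_c(p)$. At any load below $\alpha_c(p)$, an explicit local dynamics recovers every bit of the pattern in $O(\log n)$ rounds. At any load above it, every dynamics that runs for at most $n^{1/20}$ rounds, with noise at least $n^{-1/20}$ in its local fields, gets a constant fraction of the bits wrong. We also find the optimal error after any fixed number of rounds, a problem that Meilijson and Ruppin studied for two rounds. For all $p$ below a positive constant, the capacity is exactly one pattern per neuron.
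\end{abstract}

\section{Introduction}

An associative memory consists of a rule that writes patterns into couplings and a dynamics that reads a pattern back from a corrupted cue. Hopfield \cite{hopfield} writes with Hebb's rule and reads by setting each neuron to the sign of its local field. With $n$ neurons, this pair is predicted to recall about $0.138n$ random patterns with a small error \cite{ags}, and it recalls only of order $n/\log n$ patterns without error \cite{mceliece}. Part of the limitation lies in the reading. Morita \cite{morita} left the couplings unchanged, made the neurons non-monotone, and saw the capacity more than double in simulations. Meilijson and Ruppin \cite{mr93,mr94} let neurons use their history, and derived the optimal signal for a network that runs for two rounds. Later studies have mostly evaluated particular transfer functions. To our knowledge, the underlying question has stayed open:
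\begin{center}
\textit{How many patterns can be recalled from Hebbian couplings, if the dynamics is chosen optimally?}
\end{center}

Our starting point is a result on learning with label noise. Javanmard, Das, Epasto and Mirrokni \cite{jdem} retrain a linear classifier on an aggregate of its own predictions and the given noisy labels. They add the memory terms of approximate message passing (AMP), which keep the predictions Gaussian, and then identify the Bayes optimal aggregator. Their model update is linear, so the predictions depend on the data only through the Gram matrix of the examples. Now let neurons play the role of examples, stored patterns the role of features, and the cue the role of the noisy labels. The Gram matrix is then the Hebbian matrix, and retraining becomes a recall dynamics that the network can run by itself. We show that this dynamics is optimal, and that it can be completed to give exact recall.

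We store $m\approx\alpha n$ independent uniform patterns in $\{\pm1\}^n$. The cue is one of them, with each bit flipped independently with probability $p<\frac12$. Let $\mmse(s)$ be the minimum mean squared error for one uniform bit, given its cue bit and a Gaussian observation with signal-to-noise ratio $s$. Define
\begin{equation}\label{eq:capacity}
H(s)=(1+s)-(1+s)^2\mmse(s),\qquad \alpha_c(p)=\inf_{s>0}\frac{H(s)}{s}.
\end{equation}
Our \textbf{main contributions} are as follows.

\medskip\noindent
\textbf{(a)} We give a local recall dynamics, \eqref{eq:dynamics}, and compute its error after each round (Theorem~\ref{thm:SE}). We prove that it is \textit{optimal for every fixed number of rounds}, even among procedures that may do arbitrary global computations between rounds (Theorem~\ref{thm:optimal}).

\medskip\noindent
\textbf{(b)} We prove that $\alpha_c(p)$ is a \textit{sharp threshold} (Theorem~\ref{thm:capacity}). Below it, all $n$ bits are recovered in $O(\log n)$ rounds. Above it, a constant fraction of errors remains even after $n^{1/20}$ rounds. The lower bounds here and in (a) assume a polynomially small noise in the local fields, and our dynamics tolerates that noise.

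\medskip\noindent
\textbf{(c)} We show that $\alpha_c(p)=1$ for $p\le0.02$ (numerically, up to $p\approx0.09$), and that $\alpha_c(p)\sim(9/2)^{1/3}(1-2p)^{4/3}$ as $p\to\frac12$ (Proposition~\ref{pro:curve}). Moreover, at every load $\alpha<1$, every stored pattern can be recovered exactly from a linear number of \textit{adversarial} errors (Theorem~\ref{thm:cleanup}).

\section{Related Work}

\noindent(\textit{i}) \textbf{Recall from Hebbian couplings.} For Hopfield's dynamics, the value $0.138$ comes from the replica method \cite{ags}. Newman \cite{newman} proved that a small linear load is possible if errors are tolerated. Exact recall at $m$ of order $n/\log n$ is treated in \cite{mceliece,komlos}. For non-monotone neurons, the reported capacities include $0.32$ from simulations \cite{morita}, about $0.4$ from a local stability analysis \cite{yoshizawa}, and $0.36$ from the recent dynamical mean-field analysis of Kabashima and Mimura \cite{km}. Approximate theories for other transfer functions appear in \cite{nishimori,shiino}, and \cite{shiino} predicts a phase of errorless recall. The closest work to ours is that of Meilijson and Ruppin \cite{mr93,mr94}. They introduced history-dependent Bayesian recall and found that, for two rounds, the optimal signal is a ``slanted sigmoid''. Our signal has this shape in every round after the first. None of these works gives an upper bound on the capacity that is valid for all dynamics.

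\medskip\noindent(\textit{ii}) \textbf{Other couplings.} Capacity can also be raised by abandoning Hebb's rule. The projection rule \cite{personnaz,kanter} makes all patterns fixed points for $\alpha<1$, with basins that are reported to vanish as $\alpha\to1$. Optimized couplings reach $\alpha=2$ \cite{gardner}. Our couplings are never modified. The final stage of our dynamics does borrow from the projection rule, since it approximates the projection by repeated use of the Hebbian matrix.

\medskip\noindent(\textit{iii}) \textbf{AMP and its optimality.} Our iteration is the retraining scheme of \cite{jdem}, itself a form of generalized AMP \cite{rangan,bm}, with the model vector eliminated. Its state evolution follows from the universality theorem of \cite{wzf}. Message passing has been applied before to the Gibbs measure of the Hopfield model \cite{mezard}, and to reconstructing a small number of patterns from noisy couplings \cite{goldt}.

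Bayes AMP is optimal among Lipschitz first-order methods with a fixed number of steps on Gaussian data \cite{cmw,mw}; see \cite{fjsw} for optimality among low-degree polynomials. Dudeja, Liu and Ma \cite{dlm} prove fixed-step optimality for a spike with side information in rotationally invariant noise with an absolutely continuous spectrum. Hebbian crosstalk is not rotationally invariant, and for $\alpha<1$ its spectrum has an atom at zero. That atom is what makes exact recall possible. Our lower bound draws on three known ideas: the stability of Wishart matrices under adaptive Schur complements \cite{bhsw}, changes of measure for query lower bounds \cite{ser}, and the comparison of signs with Gaussians through $\cosh a\le e^{a^2/2}$, as in \cite{gh}.

\subsection*{Notation}
Vectors and matrices are in boldface, and scalar functions act on vectors entrywise. We write $\|\cdot\|$ for the Euclidean and operator norms, $\Phi$ for the standard normal distribution function, and we set $\sign(0)=1$. ``With high probability'' means with probability tending to one as $n\to\infty$. The positive constants $c,C$ do not depend on $n$.

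\section{Recall from a Noisy Cue}

\textbf{Memory model.} The patterns are the columns of $\bm\Xi=[\bm\xi^1|\dots|\bm\xi^m]\in\{\pm1\}^{n\times m}$, whose entries are independent and uniform. The Hebbian couplings are
\[
\bm J=\frac1n\bm\Xi\bm\Xi^\sT-\frac mn\I .
\]
The target is $\y=\bm\xi^1$. The cue $\hby$ is obtained by flipping each entry of $\y$ independently with probability $p$. We put $\lambda=\frac12\log\frac{1-p}{p}$.

\medskip\noindent\textbf{Recall procedures.} In round $t=0,\dots,T-1$, the neurons emit a signal $\f^t\in\reals^n$ and receive the fields
\begin{equation}\label{eq:field}
\bm h^t=\bm J\f^t+\sigma\bm z^t ,
\end{equation}
where the $\bm z^t\sim\normal(\bm0,\I)$ are independent of each other and of the patterns and the cue. The signal $\f^t$ may be any measurable function of $\hby$, of $\bm h^0,\dots,\bm h^{t-1}$, and of an independent random seed. After the last round, the procedure computes an output $\yout\in[-1,1]^n$ in the same way. Its error is
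\[
\err(\yout)=\frac12\Big(1-\frac1n\ip{\y}{\yout}\Big),
\]
which is the fraction of wrong bits when $\yout\in\{\pm1\}^n$. A procedure is \emph{local} if each neuron $i$ computes $f_i^t$ and $y_i^{\rm out}$ from its own cue bit and its own past fields, by a rule common to all neurons. The synchronous versions of the dynamics of Hopfield, of Morita, and of Meilijson and Ruppin are local. Our procedures are local too, while our lower bounds do not require locality.

\begin{assumption}\label{ass}
Throughout the paper:
\begin{itemize}
\item $p\in(0,\frac12)$ is fixed, and $m/n\to\alpha\in(0,\infty)$. The parameters $T$ and $\sigma$ may depend on $n$.
\item Signals have bounded average power. That is, for each procedure there is a constant $K$ such that $\max_t\|\f^t\|^2\le Kn$ with high probability.
\end{itemize}
\end{assumption}

\subsection{Recall as Retraining}

Let $(Y,\hY)$ be distributed as $(y_1,\hy_1)$, let $(B_s)_{s\ge0}$ be an independent standard Brownian motion, and put $X_s=sY+B_s$. The posterior mean of $Y$ given $(X_s,\hY)$ is $\tanh(X_s+\lambda\hY)$. The function in \eqref{eq:capacity} is therefore $\mmse(s)=\E\sech^2(X_s+\lambda\hY)$. The smallest probability of misclassifying $Y$ is
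\[
P_e(s)=(1-p)\,\Phi\Big(-\frac{s+\lambda}{\sqrt s}\Big)+p\,\Phi\Big(-\frac{s-\lambda}{\sqrt s}\Big),\qquad P_e(0)=p .
\]
We use the aggregator and the deterministic sequences
\begin{equation}\label{eq:aggregator}
g_s(x,\hy)=(1+s)\tanh(x+\lambda\hy)-x,\qquad s_0=0,\quad s_{t+1}=\frac{H(s_t)}{\alpha},\quad c_t=\frac{s_{t+1}}{1+s_t}.
\end{equation}
Starting from $\x^0=\f^{-1}=\bm0$, the dynamics is
\begin{equation}\label{eq:dynamics}
\f^t=g_{s_t}(\x^t,\hby),\qquad \x^{t+1}=\frac1\alpha\bm h^t+c_t\,(\x^t+\f^{t-1}).
\end{equation}
Its estimate after $t$ rounds is $\sign(\x^t+\lambda\hby)$. Between rounds, each neuron stores its cue bit and two real numbers.

Here is the motivation for this rule. The target $\y$ is a linear function of the rows of $\bm\Xi$, so we may imitate the aggregator that \cite{jdem} derive for generalized linear models. That aggregator is the posterior mean of the linear predictor, minus its Gaussian prediction, divided by the variance of that prediction. If $Y$ were standard normal, its conditional mean and variance given $X_s=x$ would be $x/(1+s)$ and $1/(1+s)$. This recipe gives $g_s$. The last term in \eqref{eq:dynamics} is what remains of the two AMP memory corrections once the model vector has been eliminated.

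\subsection{Analysis of the Recall Process}

The first result, proved in Appendix~\ref{app:SE}, says that after $t$ rounds each neuron effectively sees its bit at signal-to-noise ratio $s_t$.

\begin{theorem}\label{thm:SE}
Suppose that $\sigma\to0$. For every fixed $t$, the dynamics \eqref{eq:dynamics} has signals of bounded average power, and
\[
\err\big(\sign(\x^t+\lambda\hby)\big)\longrightarrow P_e(s_t)\quad\text{in probability.}
\]
\end{theorem}

\subsection{Optimality of the Aggregator}

A lower bound needs some limit on precision. With exact arithmetic, the single signal $f_j=(3m)^{-j}$ would reveal all of $\bm J$. A polynomially small noise is enough to exclude this.

\begin{theorem}\label{thm:optimal}
Consider any recall procedure with $\sigma\ge n^{-1/20}$ and $T\le n^{1/20}$, and fix $\eta>0$.

\smallskip\noindent(i) If $T$ does not depend on $n$, then $\err(\yout)\ge P_e(s_T)-\eta$ with high probability.

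\smallskip\noindent(ii) If $S>0$ satisfies $H(S)<\alpha S$, then $\err(\yout)\ge P_e(S)-\eta$ with high probability.
\end{theorem}

The proof is in Appendix~\ref{app:optimal}. The theorem also covers noiseless procedures with a fixed number of rounds whose signals and output are Lipschitz functions of the past fields, uniformly in $n$. Indeed, adding noise of size $n^{-1/20}$ moves the output of such a procedure by $o(\sqrt n)$.

\section{Error-Free Recall and the Capacity}

If $s_t\to\infty$, Theorem~\ref{thm:SE} makes the fraction of errors arbitrarily small. A second local stage removes the remaining errors. Let $\bm A=\bm J+\frac mn\I$. A neuron obtains its entry of $\bm A\f+\sigma\bm z$ by adding a multiple of its own signal to its field. For a small $w>0$, define
\[
\psi(x)=\begin{cases}\sign(x)&\text{if }\big||x|-1\big|\le w,\\ x&\text{otherwise.}\end{cases}
\]
The \emph{clean-up stage} starts from an estimate $\bm\phi\in\{\pm1\}^n$ and from $\x=\bm0$. It repeats the following phase, in which each update of $\x$ takes one round and has fresh noise $\bm z$:
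\begin{equation}\label{eq:cleanup}
\text{perform }\ \x\leftarrow\x+\tfrac19\big(\bm A(\bm\phi-\x)+\sigma\bm z\big)\ \text{ $\ell$ times, then set }\ \bm\phi\leftarrow\psi(\x).
\end{equation}
After $\lceil C_0\log n\rceil$ phases it outputs $\sign(\x)$. The next theorem is proved in Appendix~\ref{app:cleanup}.

\begin{theorem}\label{thm:cleanup}
Let $\alpha<1$ and $\sigma=o(1/\log n)$. There are positive constants $w,\ell,C_0,\kappa_0$, depending only on $\alpha$, such that the following holds with high probability. For every $\mu\le m$, and every initial estimate that differs from $\bm\xi^\mu$ in at most $\kappa_0n$ entries, the clean-up stage uses signals of norm $O(\sqrt n)$ and outputs exactly $\bm\xi^\mu$.
\end{theorem}

Together, the three theorems determine the capacity.

\begin{theorem}\label{thm:capacity}
Let $\alpha_c(p)$ be given by \eqref{eq:capacity}.

\smallskip\noindent(i) If $\alpha<\alpha_c(p)$ and $0\le\sigma=o(1/\log n)$, then a local procedure with $O(\log n)$ rounds achieves $\yout=\y$ with high probability.

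\smallskip\noindent(ii) If $\alpha>\alpha_c(p)$, there is $e_0=e_0(\alpha,p)>0$ such that every procedure with $\sigma\ge n^{-1/20}$ and $T\le n^{1/20}$ has $\err(\yout)\ge e_0$ with high probability.
\end{theorem}

\noindent\textbf{Discussion.} For $n^{-1/20}\le\sigma=o(1/\log n)$, both parts concern the same model. In this model, exact recall and recall with vanishing error have the same threshold, and global computation does not raise it. The shape of the threshold is described next. Theorem~\ref{thm:capacity} and the proposition are proved in Appendix~\ref{app:capacity}.

\begin{propo}\label{pro:curve}
(i) The function $\alpha_c$ is non-increasing and takes values in $(0,1]$.

\smallskip\noindent(ii) We have $\alpha_c(p)=1$ if and only if $(1+s)^2\mmse(s)\le1$ for all $s>0$. This holds for all $p\le0.02$.

\smallskip\noindent(iii) As $p\to\frac12$, we have $\alpha_c(p)=(1+o(1))\,(9/2)^{1/3}(1-2p)^{4/3}$.
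\end{propo}

In particular, the fraction of random cue errors that can be corrected stays bounded away from zero as $\alpha\uparrow1$.

\section{Numerical Values}

Table~\ref{tab} gives approximate values of \eqref{eq:capacity}, obtained by coarse quadrature of the formula in Lemma~\ref{lem:scalar}(iii). The same calculation puts the end of the plateau $\alpha_c=1$ near $p=0.09$. These values are not simulations, and no proof depends on them. They indicate that a load of $0.4$, roughly the largest reported for Morita-type neurons started at or near the pattern, can be sustained with about $30\%$ of the cue flipped.

\begin{table}[h]
\centering
\caption{Approximate capacity for error-free recall from Hebbian couplings.}\label{tab}
\smallskip
\begin{tabular}{|l|c|c|c|c|c|}
\hline
$p$ & $\le0.08$ & $0.1$ & $0.2$ & $0.3$ & $0.4$\\ \hline
$\alpha_c(p)$ & $1$ & $0.97$ & $0.68$ & $0.40$ & $0.16$\\ \hline
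\end{tabular}
\end{table}

\section{Conclusion}

Viewing recall as retraining on noisy labels gives the optimal dynamics for Hebbian couplings and the exact load up to which recall is error-free. For good cues this load is one pattern per neuron.

The results have limits. We do not decide the case $\alpha=\alpha_c(p)$. The lower bound concerns procedures that access the couplings through local fields, and it says nothing about a decoder that reads all of $\bm J$. The exponent $1/20$ has not been optimized. Finally, our neurons know $\alpha$ and $p$, remember the cue, and change their gain from round to round. The best capacity of neurons with one state variable and a fixed transfer function remains open, although Theorem~\ref{thm:capacity}(ii) bounds it in our model.

\newpage
\appendix
\begin{center}{\LARGE\bf Appendix}\end{center}

Write $N=m-1$ and $\bm\Xi=[\y|\bm Z]$, so that $\bm Z\in\{\pm1\}^{n\times N}$ is independent of $(\y,\hby)$. An event is \emph{negligible} if its probability is at most $e^{-cn}$ for large $n$. We use the standard fact that an $n\times N$ matrix with independent, centered, uniformly sub-Gaussian entries has norm at most $C\sqrt n$ outside a negligible event.

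\section{Proof of Theorem~\ref{thm:SE}}\label{app:SE}

We first collect the properties of the scalar channel. Let $\mathcal F_s$ be generated by $\hY$ and $(X_r)_{r\le s}$, and put $G_s=g_s(X_s,\hY)$.

\begin{lemma}\label{lem:scalar}
The following hold for $p\in(0,\frac12]$.

\smallskip\noindent(i) $\E[Y|\mathcal F_s]=\tanh(X_s+\lambda\hY)$, and $G_s=\E[Y-B_s|\mathcal F_s]$ is a martingale.

\smallskip\noindent(ii) $\E[G_rG_s]=H(\min(r,s))$, and $\E[YG_s]=-\E[\partial_xg_s(X_s,\hY)]=H(s)/(1+s)$.

\smallskip\noindent(iii) $\mmse(s)=\sech(\lambda)\,e^{-s/2}\,\E\sech(\lambda+B_s)$.

\smallskip\noindent(iv) $H$ is continuous and strictly increasing, $H(0)=(1-2p)^2$, and $H(s)/s\to1$ as $s\to\infty$.
\end{lemma}

\noindent\emph{Proof.} The likelihood ratio of $Y=1$ against $Y=-1$ on $\mathcal F_s$ is $\exp(2X_s+2\lambda\hY)$, which gives the posterior mean. The formula for $G_s$ follows from $Y-B_s=(1+s)Y-X_s$. It is a martingale because $B_s-B_r$ is independent of $\mathcal F_r$ for $r<s$.

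The residual $Y-B_s-G_s=(1+s)(Y-\E[Y|\mathcal F_s])$ is orthogonal to $G_s$. Hence $\E G_s^2=1+s-(1+s)^2\mmse(s)=H(s)$, and the martingale property gives the covariance. Also $\E[YG_s]=(1+s)(1-\mmse(s))-s$ and $\E[\partial_xg_s]=(1+s)\mmse(s)-1$. This proves (ii).

For (iii), condition on $Y=1$. The pair $(X_s,\hY)$ then has density $\sech(\lambda)e^{-s/2}e^{x+\lambda\hy}$ with respect to $\normal(0,s)\otimes\mathrm{Unif}\{\pm1\}$. This reference law is symmetric. So in the expectation of $\sech^2(x+\lambda\hy)$ we may replace $e^{x+\lambda\hy}$ by $\cosh(x+\lambda\hy)$, which gives (iii).

Continuity, the value at zero and the limit in (iv) follow from (iii). For $r<s$ we have $H(s)-H(r)=\E(G_s-G_r)^2$. This is positive, since $X_s$ has a positive density given $\mathcal F_r$ and $g_s$ is not constant in $x$. \hfill$\square$

\medskip
We use the following special case of the state evolution theorem of \cite{wzf} for rectangular matrices with independent entries.

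\begin{theorem}[\cite{wzf}]\label{thm:wzf}
Let $\bm W=\bm Z/\sqrt n$. Let $\varphi_t(d)=\varphi_t(d;y,\hy)$, $t\ge0$, be Lipschitz and continuously differentiable in $d$. Put $D_0=0$, and let $(D_t)_{t\ge1}$ be centered jointly Gaussian variables, independent of $(Y,\hY)$, with
$\E[D_{t+1}D_{r+1}]=\alpha\,\E[\varphi_t(D_t)\varphi_r(D_r)]$.
Assume that each vector $(D_1,\dots,D_t)$ has a non-singular covariance. Starting from $\bm k^0=\bm0$ and $\bm d^0=\bm0$, define
\[
\bm k^{t+1}=\bm W^\sT\varphi_t(\bm d^t)-\E[\varphi_t'(D_t)]\,\bm k^t,\qquad \bm d^{t+1}=\bm W\bm k^{t+1}-\alpha\,\varphi_t(\bm d^t).
\]
Then, for fixed $t$, the empirical law of $(y_i,\hy_i,d_i^t)_{i\le n}$ converges in probability to the law of $(Y,\hY,D_t)$ in Wasserstein-2 distance.
\end{theorem}

Take $\varphi_t(d)=g_{s_t}(s_ty+d/\alpha,\hy)$. By Lemma~\ref{lem:scalar}(iv), the sequence $s_t$ is strictly increasing. By Lemma~\ref{lem:scalar}(ii), the variables $D_t=\alpha B_{s_t}$ satisfy the covariance recursion, and $\E[\varphi_t'(D_t)]=-c_t$. Their covariance is non-singular. Put
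\[
\bar\x^t=s_t\y+\bm d^t/\alpha,\qquad \bar\f^t=g_{s_t}(\bar\x^t,\hby),\qquad \bar\f^{-1}=\bm0 .
\]
The empirical law of $(y_i,\hy_i,\bar x_i^t)$ then converges to that of $(Y,\hY,X_{s_t})$.

Next we eliminate $\bm k^t$. Since $\bm W\bm k^t=\bm d^t+\alpha\bar\f^{t-1}$, we have
\[
\bm d^{t+1}+\alpha\bar\f^t=\bm W\bm W^\sT\bar\f^t+c_t(\bm d^t+\alpha\bar\f^{t-1}).
\]
Substituting $\bm W\bm W^\sT=\bm J+\frac mn\I-\frac1n\y\y^\sT$ and $s_{t+1}-c_ts_t=c_t$ gives
\[
\bar\x^{t+1}=\frac1\alpha\bm J\bar\f^t+c_t(\bar\x^t+\bar\f^{t-1})+\Big(c_t-\frac{\ip{\y}{\bar\f^t}}{\alpha n}\Big)\y+\Big(\frac{m}{\alpha n}-1\Big)\bar\f^t .
\]
The last two terms have norm $o(\sqrt n)$ in probability, because $\ip{\y}{\bar\f^t}/n\to\E[YG_{s_t}]=\alpha c_t$. So does $\sigma\bm z^t$. The maps $g_{s_t}$ are Lipschitz, and $\|\bm J\|\le C$ with high probability. By induction on $t$, we get $\|\x^t-\bar\x^t\|=o(\sqrt n)$ in probability.

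Thus $(y_i,\hy_i,x_i^t)$ has the same limiting empirical law as $(y_i,\hy_i,\bar x_i^t)$. In particular $\|\f^t\|^2/n\to H(s_t)$. Since $X_{s_t}+\lambda\hY$ has no atom at zero, the error converges to $P_e(s_t)$. \hfill$\square$

\section{Proof of Theorem~\ref{thm:optimal}}\label{app:optimal}

Call a constant $S>0$ a \emph{ceiling} if either $H(S)<\alpha S$, or $T$ is fixed and $S>s_T$. In both cases there are positive numbers $S_0,\dots,S_T$, taken from a finite set that does not depend on $n$, such that
\begin{equation}\label{eq:ladder}
S_T=S,\qquad H(S_{t-1})<\alpha S_t\quad(1\le t\le T).
\end{equation}
In the first case take $S_t=S$. In the second, choose $S_t>s_t$ backwards in $t$, using the continuity of $H$. Since $P_e$ is continuous, it suffices to show that $\err(\yout)\ge P_e(S)-\eta$ with high probability for every ceiling $S$ and every $\eta>0$.

We first prove an exponentially strong form of this statement when the other patterns are Gaussian. We then pass to binary patterns at a cost of $e^{o(n)}$. Both parts use the following change of measure.

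\begin{lemma}\label{lem:drift}
Suppose that a latent variable $\omega$ has the same law under $\prob$ and $\prob'$. Given $\omega$, vectors $\bm h^t$ are drawn successively from $\normal(\bm\mu_t,\sigma^2\I)$ under $\prob$, and from $\normal(\bm\mu'_t,\sigma^2\I)$ under $\prob'$. The means are functions of $\omega$ and of the earlier vectors. If $\sum_t\sup\|\bm\mu_t-\bm\mu_t'\|^2\le\sigma^2D$ for every $\omega\in\Omega_0$, with the supremum over the earlier vectors, then every event $E$ satisfies
\[
\prob(E)\le\prob(\omega\notin\Omega_0)+e^{D/2}\,\prob'(E)^{1/2}.
\]
The same bound holds for Brownian motions on $[0,s]$ with constant drifts $\bm\mu(\omega)$ and $\bm\mu'(\omega)$, if $s\|\bm\mu-\bm\mu'\|^2\le D$ on $\Omega_0$.
\end{lemma}

\noindent\emph{Proof.} Given $\omega\in\Omega_0$, the likelihood ratio has second moment at most $e^D$ under $\prob'$. This follows by integrating the vectors in reverse order, or from the Cameron--Martin formula. Now apply the Cauchy--Schwarz inequality. \hfill$\square$

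\subsection{Gaussian crosstalk}

\begin{propo}\label{pro:gauss}
Let $N/n\to\alpha$, $1\le v\to1$, $1/n\le\tau\to0$ and $T=o(n/\log n)$. Let $\bm\zeta\in\reals^n$ and $\bm W\in\reals^{n\times N}$ have independent standard normal entries, independent of $(\y,\hby)$. Put
\[
\tby=\y+\tau\bm\zeta,\qquad \bm M=\frac1v\tby\tby^\sT+\bm W\bm W^\sT .
\]
Suppose that $\yout\in[-1,1]^n$ is computed from $\hby$, an independent seed, and $T$ exact, adaptively chosen products $\bm M\bu_t$. Then $\{\err(\yout)\le P_e(S)-\eta\}$ is negligible for every ceiling $S$ and every $\eta>0$.
\end{propo}

\noindent\emph{Proof.} By Gram--Schmidt, we may assume that $\bu_1,\dots,\bu_T$ are orthonormal. Let $\bm P_t$ be the projection onto the orthogonal complement of $\bu_1,\dots,\bu_t$. Define
\[
\bm M_0=\bm M,\qquad \bm a_t=\bm M_{t-1}\bu_t,\qquad \bm M_t=\bm M_{t-1}-\frac{\bm a_t\bm a_t^\sT}{\ip{\bu_t}{\bm a_t}} .
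\]
The product $\bm M\bu_t$ can be computed from $\bm a_1,\dots,\bm a_t$ and the queries. So we may treat $\bm a_t$ as the reply to query $t$.

\medskip\noindent\textbf{Step 1: the replies are read off a Brownian observation.} We claim that
\begin{equation}\label{eq:schur}
\bm M_t=\frac{\bm\rho_t\bm\rho_t^\sT}{v+r_t}+\bm W_t\bm W_t^\sT ,
\end{equation}
where $\bm\rho_t=\bm P_t\bm\rho_t$, and where $\bm W_t$ has $N-t$ independent $\normal(\bm0,\bm P_t)$ columns conditionally on the past. The past consists of $\y,\hby,\bm\zeta$, the seed, and the variables $(\chi_j,\bm\gamma_j)_{j\le t}$ introduced below. For $t=0$, take $\bm\rho_0=\tby$ and $r_0=0$.

Assume the claim for $t-1$. Given the past, the vector $\bm W_{t-1}^\sT\bu_t$ is standard normal and independent of $\bm P_t\bm W_{t-1}$. Rotate it onto the first axis. This does not change $\bm W_{t-1}\bm W_{t-1}^\sT$, and it turns $\bm W_{t-1}$ into $[\chi_t\bu_t+\bm\gamma_t\,|\,\bm W_t]$. Here $\chi_t^2$ is chi-squared with $N-t+1$ degrees of freedom, $\bm\gamma_t\sim\normal(\bm0,\bm P_t)$, and $\chi_t,\bm\gamma_t,\bm W_t$ are conditionally independent. With $\beta_t=\ip{\bu_t}{\bm\rho_{t-1}}$, we obtain
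\[
\bm a_t=\Big(\chi_t^2+\frac{\beta_t^2}{v+r_{t-1}}\Big)\bu_t+\frac{\beta_t}{v+r_{t-1}}\bm P_t\bm\rho_{t-1}+\chi_t\bm\gamma_t .
\]
Expanding the definition of $\bm M_t$ now gives \eqref{eq:schur}, with
\begin{equation}\label{eq:clock}
r_t=r_{t-1}+\frac{\beta_t^2}{\chi_t^2},\qquad \bm\rho_t=\bm P_t\bm\rho_{t-1}-\frac{\beta_t}{\chi_t}\bm\gamma_t .
\end{equation}

Let $\bm B$ be a standard Brownian motion in $\reals^n$, independent of $\y,\hby,\bm\zeta$, the seed and all the $\chi_t$. By the strong Markov property, we may generate the vectors $\bm\gamma_t$ as
\[
\bm\gamma_t=\frac{\chi_t}{\beta_t}\bm P_t\big(\bm B(r_t)-\bm B(r_{t-1})\big).
\]
(Step 2 shows, using only the first $t-1$ steps of this construction, that $\beta_t\ne0$ almost surely.) Then $\bm\rho_t=\bm P_t(\tby-\bm B(r_t))$. In terms of $\bm X(s)=s\tby/v+\bm B(s)$, this reads
\begin{align}
\beta_t&=\big\langle\bu_t,\ (1+r_{t-1}/v)\tby-\bm X(r_{t-1})\big\rangle,\label{eq:beta}\\
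\bm a_t&=\Big(\chi_t^2+\frac{\beta_t^2}{v+r_{t-1}}\Big)\bu_t+\frac{\chi_t^2}{\beta_t}\bm P_t\Big(\bm X(r_t)-\frac{v+r_t}{v+r_{t-1}}\bm X(r_{t-1})\Big).\label{eq:reply}
\end{align}
By \eqref{eq:reply}, everything the procedure knows after $t$ queries is a function of $\hby$, the seed, the scalars $(\chi_j,\beta_j)_{j\le t}$, and the path of $\bm X$ on $[0,r_t]$.

\medskip\noindent\textbf{Step 2: the scalars $\beta_j$ may be frozen.} Fix a constant $s>0$. Let $\mathcal D$ consist of $\y$, $\hby$, the seed, all the $\chi_j$, and the path of $\bm X$ on $[0,s]$. Given $\mathcal D$, the vector $\bm\zeta$ is Gaussian with covariance $(1+\tau^2s/v^2)^{-1}\I$.

On $\{r_{j-1}\le s\}$, the query $\bu_j$ is a function of $(\mathcal D,\beta_1,\dots,\beta_{j-1})$. By \eqref{eq:beta}, $\beta_j$ equals $\tau(1+r_{j-1}/v)\ip{\bu_j}{\bm\zeta}$ plus a function of the same variables. So the $\beta_j$ are adaptive measurements of an isotropic Gaussian vector along orthonormal directions. Conditionally on $(\mathcal D,\beta_1,\dots,\beta_{j-1})$, the variable $\beta_j$ is therefore Gaussian with variance at least $\tau^2/2$ for large $n$, and its density is at most $1/\tau$.

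Write $\bm\beta=(\beta_1,\dots,\beta_t)$. Let $E$ be a measurable set of values of $(\mathcal D,\bm\beta)$ on which $r_{t-1}\le s$ and $\|\bm\beta\|\le n$. The density bound gives
\[
\prob\big((\mathcal D,\bm\beta)\in E\big)\le(2n/\tau)^t\sup_{\bm b}\prob\big((\mathcal D,\bm b)\in E\big),
\]
where $\bm b$ ranges over deterministic vectors with nonzero entries. The prefactor is $e^{o(n)}$.

Put $\bm B^\circ(r)=\bm X(r)-r\y$. Let $\prob^\circ$ be the law of $\mathcal D$ under which $\bm B^\circ$ is a standard Brownian motion, independent of the other components of $\mathcal D$. On $\{\|\bm\zeta\|\le2\sqrt n\}$, the drifts of $\bm X$ under $\prob$ and $\prob^\circ$ differ by $\|\tby/v-\y\|=o(\sqrt n)$. By Lemma~\ref{lem:drift}, we conclude that
\begin{equation}\label{eq:freeze}
\sup_{\bm b}\prob^\circ\big((\mathcal D,\bm b)\in E\big)\le e^{-cn}\quad\Longrightarrow\quad\{(\mathcal D,\bm\beta)\in E\}\text{ is negligible.}
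\end{equation}

\medskip\noindent\textbf{Step 3: the total overlap is at most $H(s)$.} We show that for every $\epsilon>0$, uniformly in $t\le T$, the event
\begin{equation}\label{eq:overlap}
r_{t-1}\le s\quad\text{and}\quad\|\bm\beta\|\ge\sqrt n\,\big(\sqrt{H(s)}+4\epsilon\big)
\end{equation}
is negligible. Outside a negligible event, $\|\bm\zeta\|\le2\sqrt n$ and $\sup_{r\le s}\|\bm B(r)\|\le C\sqrt n$. If also $r_{t-1}\le s$, then $\|\bm\beta\|\le C\sqrt{nT}\le n$. Moreover,
\[
\big(\tby-\bm B(r)\big)-\big(\y-\bm B^\circ(r)\big)=(1+r/v)\tau\bm\zeta-r(1-1/v)\y .
\]
Apply Bessel's inequality to $\bm\zeta$ and to $\y$. It shows that $\bm\beta$ is within distance $o(\sqrt n)$ of the vector with entries $\ip{\bu_j}{\y-\bm B^\circ(r_{j-1})}$. Hence \eqref{eq:overlap} implies
\begin{equation}\label{eq:L}
L:=\sum_{j\le t}\frac{\beta_j}{\|\bm\beta\|}\ip{\bu_j}{\y-\bm B^\circ(r_{j-1})}\ge\sqrt n\,\big(\sqrt{H(s)}+3\epsilon\big).
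\end{equation}

By \eqref{eq:freeze}, it is enough to bound the probability of \eqref{eq:L} and $r_{t-1}\le s$ under $\prob^\circ$, with $\bm\beta$ replaced by a fixed $\bm b$. Condition on the seed and on the $\chi_j$. The times $r_j$ are then deterministic, and $\bu_j$ is a function of $\hby$ and of $\bm X$ on $[0,r_{j-1}]$. Define
\[
\bar\y=\tanh(\bm X(s)+\lambda\hby),\quad \bm G=g_s(\bm X(s),\hby),\quad \bar\bu=\sum_{j\le t}\frac{b_j\bu_j}{\|\bm b\|},\quad \bm w(r)=\sum_{j\le t:\,r_{j-1}<r}\frac{b_j\bu_j}{\|\bm b\|}.
\]
Since $\y-\bm B^\circ(s)=\bm G+(1+s)(\y-\bar\y)$, we have
\[
L=\ip{\bar\bu}{\bm G}+(1+s)\ip{\bar\bu}{\y-\bar\y}+\int_0^s\ip{\bm w(r)}{\mathrm d\bm B^\circ(r)} .
\]
Each of the following three bounds fails with probability at most $e^{-cn}$, where $c$ depends only on $s$, $p$ and $\epsilon$.
\begin{itemize}
\item The vector $\bar\bu$ has norm one, and the entries of $\bm G$ are independent copies of the sub-Gaussian variable $G_s$. So the first term is at most $\|\bm G\|\le\sqrt n(\sqrt{H(s)}+\epsilon)$.
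\item Given $\hby$ and the path of $\bm X$, the vector $\bar\bu$ is fixed, and the $y_i$ are independent signs with means $\bar y_i$. By Hoeffding's inequality, the second term is less than $\epsilon\sqrt n$.
\item The integrand $\bm w$ is predictable and has norm at most one. So the integral has quadratic variation at most $s$, and it is less than $\epsilon\sqrt n$.
\end{itemize}
Together these bounds contradict \eqref{eq:L}. Hence \eqref{eq:overlap} is negligible.

\medskip\noindent\textbf{Step 4: conclusion.} By \eqref{eq:ladder}, we can choose $\epsilon>0$ such that $(\sqrt{H(S_{t-1})}+4\epsilon)^2\le(\alpha-\epsilon)S_t$ for all $t$. Outside a negligible event, every $\chi_j^2$ is at least $(\alpha-\epsilon)n$, and \eqref{eq:overlap} fails for every $t$ with $s=S_{t-1}$. Then $r_{t-1}\le S_{t-1}$ implies
\[
r_t=\sum_{j\le t}\frac{\beta_j^2}{\chi_j^2}\le S_t .
\]
Since $r_0=0$, the event $\{r_T>S\}$ is negligible.

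Finally, apply \eqref{eq:freeze} with $s=S$ and $t=T$. When $\bm b$ is fixed and $r_T\le S$, the output is a function of $\hby$, the seed, the $\chi_j$, and the path of $\bm X$ on $[0,S]$. We have
\[
\ip{\y}{\yout}\le\sum_i|\bar y_i|+\ip{\y-\bar\y}{\yout}.
\]
Under $\prob^\circ$, the $|\bar y_i|$ are independent with mean $1-2P_e(S)$. Apply Hoeffding's inequality to the first term, and conditionally to the second. The right side is then less than $n(1-2P_e(S)+2\eta)$ with probability at least $1-e^{-cn}$, which proves the proposition. \hfill$\square$

\subsection{Binary crosstalk}

The following inequality allows us to replace signs by Gaussians, one entry at a time.

\begin{lemma}\label{lem:swap}
Let $0\le q\le\bar q\le\frac12$ and $v=1/(1-\bar q)$. Let $\xi$ be a uniform sign and $\gamma\sim\normal(0,v)$. Then, for every $a\in\reals$,
\[
\E\,e^{a\xi-q\xi^2/2}\le e^{\bar q^2}\,\E\,e^{a\gamma-q\gamma^2/2}.
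\]
\end{lemma}

\noindent\emph{Proof.} The left side is $e^{-q/2}\cosh a\le e^{-q/2+a^2/2}$. The Gaussian expectation equals
\[
(1+qv)^{-1/2}\exp\Big(\frac{a^2}{2(1-\bar q+q)}\Big)\ge e^{-qv/2+a^2/2}.
\]
Finally, $q(v-1)/2\le\bar q^2$. \hfill$\square$

\medskip
We now prove the theorem. We may assume that $\sigma=n^{-1/20}$, since a procedure can add noise to its own fields. We may also assume that $\|\f^t\|^2\le Kn$ always holds. Indeed, replacing any larger signal by zero changes the output with probability $o(1)$. After adding the known vector $\frac mn\f^t$, the fields become
\[
\bm h^t=\tfrac1n(\y\y^\sT+\bm Z\bm Z^\sT)\f^t+\sigma\bm z^t .
\]
We show that $E=\{\err(\yout)\le P_e(S)-\eta\}$ is negligible, by running the same procedure in three modified models. Put $\delta=n^{-1/10}$. A change of size $O(\delta\sqrt n)$ in the mean of every field has, in Lemma~\ref{lem:drift}, the cost
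\begin{equation}\label{eq:cost}
D=O(Tn\delta^2/\sigma^2)=O(n^{19/20}).
\end{equation}

\medskip\noindent\textbf{Model 1: noisy overlaps.} With independent $\widetilde{\bm z}^t\sim\normal(\bm0,\I_N)$, generate
\begin{equation}\label{eq:model1}
\bm k^t=\frac{\bm Z^\sT\f^t}{\sqrt n}+\delta\widetilde{\bm z}^t,\qquad \bm h^t=\frac{\y\y^\sT\f^t}{n}+\frac{\bm Z\bm k^t}{\sqrt n}+\sigma\bm z^t .
\end{equation}
The procedure does not see $\bm k^t$. Treat the $\widetilde{\bm z}^t$ as latent variables. The mean of $\bm h^t$ has changed by $\delta\bm Z\widetilde{\bm z}^t/\sqrt n$, which has norm $O(\delta\sqrt n)$ outside a negligible event. By Lemma~\ref{lem:drift} and \eqref{eq:cost}, it suffices to show that $E$ is negligible in Model 1.

Define the sets of heavy rows and heavy columns by
\[
\mathcal R=\Big\{i:\sum_t(f_i^t)^2>n^{1/4}\Big\},\qquad \mathcal C=\Big\{\mu:\sum_t(k_\mu^t)^2>n^{1/4}\Big\}.
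\]
Outside a negligible event, $\|\bm k^t\|^2\le Cn$ for all $t$, and then $|\mathcal R|,|\mathcal C|\le Cn^{4/5}$. There are $\exp(O(n^{4/5}\log n))$ pairs of sets of this size. It therefore suffices to fix one such pair, and to bound uniformly the probability that $E$ occurs with exactly these heavy sets.

\medskip\noindent\textbf{Model 2: Gaussian light entries.} Keep \eqref{eq:model1}, but let the entries $Z_{i\mu}$ with $i\notin\mathcal R$ and $\mu\notin\mathcal C$ be independent $\normal(0,v)$. Here $v=1/(1-\bar q)$ and $\bar q=2n^{-11/20}$.

Fix $\y$, $\hby$, the seed, and a transcript $(\bm k^t,\bm h^t)_{t<T}$ whose heavy sets are $\mathcal R$ and $\mathcal C$. This fixes all the signals and the output. Given $\bm Z$, the density of the transcript is a constant times
\[
\exp\Big(-\frac1{2\delta^2}\sum_t\Big\|\bm k^t-\frac{\bm Z^\sT\f^t}{\sqrt n}\Big\|^2-\frac1{2\sigma^2}\sum_t\Big\|\bm h^t-\frac{\y\y^\sT\f^t}n-\frac{\bm Z\bm k^t}{\sqrt n}\Big\|^2\Big).
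\]
As a function of a single entry $x=Z_{i\mu}$, this is proportional to $e^{ax-qx^2/2}$, where
\[
q=\frac{\sum_t(f_i^t)^2}{n\delta^2}+\frac{\sum_t(k_\mu^t)^2}{n\sigma^2}.
\]
For $i\notin\mathcal R$ and $\mu\notin\mathcal C$ we have $q\le\bar q$, whatever the other entries are. Apply Lemma~\ref{lem:swap} to these entries in turn. After averaging over $\bm Z$, the density of the transcript in Model 1 is at most
\[
\exp(nN\bar q^2)=\exp(O(n^{9/10}))
\]
times its density in Model 2. Now integrate over the transcripts that lie in $E$ and have the given heavy sets. We are left to show that $E$ is negligible in Model 2, uniformly in $(\mathcal R,\mathcal C)$.

\medskip\noindent\textbf{Model 3: a smoothed target.} Keep the matrix $\bm Z$ of Model 2. Let $\tby$ vanish on $\mathcal R$ and equal $\y+\delta\bm\zeta$ elsewhere, where $\bm\zeta$ is an independent standard normal vector. Generate
\[
\bm h^t=\tfrac1n(\tby\tby^\sT+\bm Z\bm Z^\sT)\f^t+\sigma\bm z^t .
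\]
Since $|\mathcal R|\le C\delta^2n$, we have $\|\tby-\y\|=O(\delta\sqrt n)$ outside a negligible event. The means of the fields in Models 2 and 3 thus differ by $O(\delta\sqrt n)$, again outside a negligible event. By Lemma~\ref{lem:drift} and \eqref{eq:cost}, it suffices to treat Model 3.

Condition on the binary entries of $\bm Z$. Choose a subspace of $\reals^N$ of dimension $|\mathcal R|+|\mathcal C|$ that contains the rows of $\bm Z$ indexed by $\mathcal R$ and the coordinate vectors indexed by $\mathcal C$. Let $\bm Q$ be the projection onto it. The matrix $\bm Z(\I-\bm Q)$ vanishes on the rows in $\mathcal R$. Its other rows are independent $\normal(\bm0,v(\I-\bm Q))$ vectors, independent of $\bm Z\bm Q$. Hence
\[
\tby\tby^\sT+\bm Z\bm Z^\sT=\bm Z\bm Q\bm Z^\sT+v\Big(\frac1v\tby\tby^\sT+\bm W\bm W^\sT\Big).
\]
Here $\bm W$ vanishes on the rows in $\mathcal R$. On the other rows it is a standard Gaussian matrix with $N-|\mathcal R|-|\mathcal C|$ columns, independent of $\bm Z\bm Q$.

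Add $\bm Z\bm Q$, the noises $\bm z^t$, and $(y_i,\hy_i)_{i\in\mathcal R}$ to the seed. Each field can then be computed from one exact product with the matrix in parentheses. This is the setting of Proposition~\ref{pro:gauss}, on the $n-o(n)$ coordinates outside $\mathcal R$ and with $\tau=\delta$. The coordinates in $\mathcal R$ affect the error by $o(1)$. So $E$ is negligible in Model 3, by the proposition with $\eta/2$ in place of $\eta$. The bound is uniform in $(\mathcal R,\mathcal C)$, since we may apply the proposition to the worst pair for each $n$. This completes the proof of Theorem~\ref{thm:optimal}. \hfill$\square$

\section{Proof of Theorem~\ref{thm:cleanup}}\label{app:cleanup}

Let $\mathcal V$ be the span of the patterns, and let $\bm\Pi$ be the projection onto $\mathcal V$. We first show that $\bm\Pi$ contracts sparse vectors.

By \cite[Theorem 1.1]{rv}, for $k\ge m$, the smallest singular value of a $k\times m$ matrix of independent signs is at most $\epsilon(\sqrt k-\sqrt{m-1})$ with probability at most $(C\epsilon)^{k-m+1}+e^{-ck}$. So there are $c_1\in(0,1)$ and $c_2>0$, depending only on $\alpha$, with the following property. Any fixed set of at least $(1+\alpha)n/2$ rows of $\bm\Xi$ has smallest singular value at least $c_1\sqrt n$, except with probability $2e^{-c_2n}$.

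Choose $\kappa\in(0,(1-\alpha)/2)$ so small that there are at most $e^{c_2n/2}$ subsets of $\{1,\dots,n\}$ of size at most $\kappa n$. With high probability, the singular value bound then holds after deleting any such subset $U$ of rows. Also $\|\bm\Xi\|\le3\sqrt n$ with high probability, since $\|\bm\Xi\|/\sqrt n\to1+\sqrt\alpha$. Put $\rho^2=1-c_1^2/9$. On these events, every $\x\in\mathcal V$ satisfies $\|\x_{U^c}\|\ge c_1\|\x\|/3$, and so $\|\x_U\|\le\rho\|\x\|$. Taking adjoints gives
\begin{equation}\label{eq:sparse}
\|\bm\Pi\bm d\|\le\rho\|\bm d\|\quad\text{for every $\bm d$ with at most $\kappa n$ nonzero entries.}
\end{equation}
On the same events, $\I-\bm A/9$ is the identity on $\mathcal V^\perp$, and its eigenvalues on $\mathcal V$ lie in $[0,\rho^2]$.

Choose $w\in(0,\frac12)$ so that $\theta:=\rho(1+w)/(1-w)<1$. Put $r=w(1-w)\sqrt\kappa$ and $\kappa_0=r^2/16$. Choose $\ell$ so that $\rho^{2\ell}\le\min\{r,1-\theta\}/2$. With $\bm D=(\I-\bm A/9)^\ell$, the matrix $\I-\bm D=(\I-\bm D)\bm\Pi$ has norm at most one and maps into $\mathcal V$.

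Let $\x^j$ and $\bm\phi^j$ be the vectors after $j$ phases, and write $\bm\xi=\bm\xi^\mu$. By \eqref{eq:cleanup}, we can decompose $\x^j=\bm\xi+\bm e^j+\bm\nu^j$, where
\begin{equation}\label{eq:error}
\bm e^0=-\bm\xi,\qquad \bm e^{j+1}=\bm D\bm e^j+(\I-\bm D)(\bm\phi^j-\bm\xi).
\end{equation}
All the vectors $\bm e^j$ lie in $\mathcal V$. The noise term $\bm\nu^j$ is a sum of $j\ell$ vectors of the form $(\I-\bm A/9)^k\sigma\bm z/9$, with independent $\bm z$. It depends neither on $\mu$ nor on $\bm\phi^0$. Given the patterns, its entries are centered Gaussians of variance at most $j\ell\sigma^2=o(1/\log n)$. So, with high probability, $\|\bm\nu^j\|_\infty\le w^2$ in all phases. The rest of the argument is deterministic.

We have $\|\bm\phi^0-\bm\xi\|\le2\sqrt{\kappa_0n}=r\sqrt n/2$, so \eqref{eq:error} gives $\|\bm e^1\|\le r\sqrt n$. Now suppose that $j\ge1$ and $\|\bm e^j\|\le r\sqrt n$. Consider a coordinate with $\psi(x_i^j)\ne\xi_i$. Then $|x_i^j-\xi_i|>w$, and therefore
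\[
|e_i^j|\ge|x_i^j-\xi_i|-w^2\ge(1-w)|x_i^j-\xi_i|>w(1-w).
\]
So there are at most $\kappa n$ such coordinates. The map $\psi$ increases the distance to $\xi_i$ only when it rounds to $-\xi_i$, and then by a factor of at most $2/(2-w)\le1+w$. Thus $\bm\phi^j-\bm\xi$ has at most $\kappa n$ nonzero entries, and its norm is at most $\frac{1+w}{1-w}\|\bm e^j\|$. By \eqref{eq:sparse} and \eqref{eq:error},
\[
\|\bm e^{j+1}\|\le(\rho^{2\ell}+\theta)\|\bm e^j\|\le\frac{1+\theta}{2}\|\bm e^j\| .
\]
For a suitable $C_0$, we have $\|\bm e^j\|\le\frac12$ after $j=\lceil C_0\log n\rceil$ phases. Since $w^2<\frac12$, it follows that $\sign(\x^j)=\bm\xi$.

The same estimates show that $\x^j$ and $\bm\phi^j$ have norm $O(\sqrt n)$. With high probability $\|\bm z\|\le2\sqrt n$ in every round, and then the signals within each phase have norm $O(\sqrt n)$ as well. \hfill$\square$

\section{Proofs of Theorem~\ref{thm:capacity} and Proposition~\ref{pro:curve}}\label{app:capacity}

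\textbf{Proof of Theorem~\ref{thm:capacity}.} Let $\alpha<\alpha_c(p)$. Lemma~\ref{lem:scalar}(iv) gives $\alpha_c(p)\le1$, so $\alpha<1$. We have $s_1>0$ and $s_{t+1}\ge(\alpha_c(p)/\alpha)s_t$. Hence $s_t\to\infty$ and $P_e(s_t)\to0$. Fix $t$ with $P_e(s_t)<\kappa_0$. Run \eqref{eq:dynamics} for $t$ rounds, and pass its estimate to the clean-up stage. Theorems~\ref{thm:SE} and~\ref{thm:cleanup} give (i).

If $\alpha>\alpha_c(p)$, then some $S>0$ satisfies $H(S)<\alpha S$. Theorem~\ref{thm:optimal}(ii) gives (ii) with $e_0=P_e(S)/2>0$. \hfill$\square$

\medskip\noindent\textbf{Proof of Proposition~\ref{pro:curve}.} The bounds in (i) follow from $H(s)\ge(1-2p)^2$ and $H(s)/s\to1$. A noisier cue can be simulated from a cleaner one, so $\mmse(s)$ is non-decreasing in $p$. Hence $H(s)$ and $\alpha_c$ are non-increasing in $p$.

For (ii), the inequality $H(s)\ge s$ is equivalent to $(1+s)^2\mmse(s)\le1$. We have $\sech\lambda=2\sqrt{p(1-p)}$, and $(1+s)^2e^{-s/2}$ is largest at $s=3$. So Lemma~\ref{lem:scalar}(iii) gives, for $p\le0.02$,
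\[
(1+s)^2\mmse(s)\le2\sqrt{p(1-p)}\cdot16e^{-3/2}\le0.28\cdot3.571<1 .
\]

For (iii), put $\epsilon=1-2p=\tanh\lambda$, and let $H_0$ denote the function $H$ at $\lambda=0$. By Lemma~\ref{lem:scalar}(iii), $H$ is smooth in $(\lambda,s)\in\reals\times[0,\infty)$ and even in $\lambda$. At $\lambda=0$, the Taylor expansion of $\sech$ gives
\[
\mmse(s)=e^{-s/2}\Big(1-\frac s2+\frac{5s^2}8-\frac{61s^3}{48}+O(s^4)\Big)=1-s+s^2-\frac53s^3+O(s^4).
\]
Thus $H_0(s)=\frac23s^3+O(s^4)$. The function $(H-H_0)/\epsilon^2$ is smooth, and it equals one at $s=0$. So, uniformly for small $\epsilon$ and $s$,
\[
\frac{H(s)}s=(1+O(s))\Big(\frac{\epsilon^2}s+\frac23s^2\Big).
\]
The second factor is smallest at $s=(3\epsilon^2/4)^{1/3}$, where it equals $(9/2)^{1/3}\epsilon^{4/3}$. Now fix a small $s'>0$. On $[s',\infty)$ we have $H(s)/s\ge H_0(s)/s\ge c(s')>0$, by Lemma~\ref{lem:scalar}(iv). For small $\epsilon$, the infimum in \eqref{eq:capacity} may therefore be restricted to $(0,s']$, where it equals $(1+O(s'))(9/2)^{1/3}\epsilon^{4/3}$. Letting $\epsilon\to0$ and then $s'\to0$ proves (iii). \hfill$\square$

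\end{document}
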